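# An Exponential Advantage of Time Reversal for One Probe Qubit in Large-$q$ Random Circuits and Dual-unitary Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an unconditional exponential advantage of time reversal for learning about local chaotic dynamics through a single qubit. A semi-infinite chain at infinite temperature is driven by a fixed brickwork circuit of Haar-random gates, whose local dimension $q$ is a sufficiently large constant. Only one qubit at the end of the chain can be touched. For a typical circuit, detecting a change in one gate at distance $r$ takes $q^{\Omega(r)}$ forward runs of any duration, even with unlimited quantum memory and knowledge of all other gates. With time reversal and quantum memory, evolution time polynomial in $r$ suffices to estimate the gate when the other gates are known, and to detect the change against a reference sample when they are not. These protocols are efficient in evolution time; we do not bound their computational cost. For dual-unitary qubit circuits, which reveal nothing to forward experiments, we give a computationally efficient protocol. It uses one reversal per run and reconstructs all gates in a causal triangle of depth $r$, up to changes of basis on the wires.

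## I. Introduction

Out-of-time-order correlators (OTOCs) are increasingly used as instruments for studying many-body systems. The motivating picture is that a chaotic system carries information away from a local probe, and that an echo can bring it back. Numerical work supports this picture for learning distant couplings under restricted access [1].

Cotler, Schuster and Mohseni proved that time reversal can give an exponential advantage in learning [2]. Their examples are Haar-random unitaries on extensively many qubits, and their lower bound excludes quantum memory. They asked whether the advantage extends to more realistic dynamics, and how it is affected by memory.

Other known separations answer parts of this question. For local circuits there is a superpolynomial advantage under a cryptographic assumption [3]. Unconditional advantages against quantum memory include quadratic ones for amplitude estimation and Hamiltonian testing [4, 5], and an exponential one for unstructured permutation oracles [6]. Locality presents a real obstacle. If every qubit is accessible, polynomially many forward queries determine a polynomial-size circuit in average-case distance [7].

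We therefore study the restricted access that motivates echo experiments. The experimentalist controls one qubit at the end of a semi-infinite, infinite-temperature chain, and may couple it to an arbitrary quantum computer. We prove three results.

1. In a typical Haar-random brickwork circuit with sufficiently large constant local dimension $q$, time reversal lets her estimate a gate at distance $r$ in evolution time $\mathrm{poly}(r)$, given the other gates. If she knows none of the gates, she can still detect a change in that gate by comparison with a reference sample.
2. Without time reversal, both tasks require $q^{\Omega(r)}$ runs.
3. In every dual-unitary qubit circuit, she can learn a whole causal triangle of unknown gates in polynomial computation time, with one reversal per run. Without reversal she learns nothing.

To our knowledge, the first two give the first unconditional exponential advantage of time reversal for typical local dynamics against adaptive experiments with unlimited quantum memory. Forward protocols with a local probe are known for Hamiltonians, in other access models [8, 9].

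Several ingredients are borrowed. Extracting a system through a small subsystem goes back to [10, 11], and comparing output states through a mixed transfer operator is standard for quantum Markov chains [12]. In holography, time folds are known to enlarge the region reconstructible from the boundary [13]. We use the random walk of operator fronts [14], the permutation spin model of random circuits [15], and the edge-disjoint path bound for random tensor networks [16]. The forward blindness in the third result is the known perfect-dephaser property [17]. Our reconstruction uses spacetime duality [18] and gate-by-gate peeling [19]. The main new steps are an operator-norm bound that holds for all operators at once (Proposition 1), and a reconstruction from the boundary whose errors do not compound.

Section II reviews brickwork circuits, and Section III defines the experiments. Section IV states the results, and Section V discusses their limits. Complete proofs are in the Appendices.

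## II. Review of brickwork circuits

The chain has sites $x=0,1,2,\dots$ of dimension $q$, a power of two. Layer $t\in\mathbb Z$ applies a gate to each bond $(x,x+1)$ with $x\equiv t \pmod 2$. We call this circuit the *medium*. A *random medium* has independent Haar-random gates, drawn once and then held fixed.

We label gates by pairs $i\le j$. Gate $(i,j)$ acts on the bond $x=j-i$ in layer $i+j$. The *boundary gates* $(k,k)$ are the only ones that touch site $0$. The right-moving ray $i$ passes through $(i,i),(i,i+1),\dots$, and the left-moving ray $j$ passes through $\dots,(j-1,j),(j,j)$.

The *triangle* $\Delta(i,j)$ consists of the gates $(i',j')$ with $i\le i'\le j'\le j$. These are the gates that lie causally between the boundary gates $(i,i)$ and $(j,j)$. Put $N=j-i+1$, and cut the wire of site $0$ between consecutive boundary gates. The triangle then has three kinds of open legs:

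- $2N$ *probe legs*, the inputs and outputs of the boundary gates on site $0$;
- $N$ *past legs*, where the left-moving rays enter;
- $N$ *future legs*, where the right-moving rays leave.

Every wire of the triangle, including the open legs, lies on exactly one ray.

Write the entries of a gate as $g^{cd}_{ab}$, with left and right inputs $a,b$ and left and right outputs $c,d$. Its sideways gate $\tilde g^{ac}_{bd}=g^{cd}_{ab}$ maps the right legs to the left legs. The gate is *dual-unitary* if $\tilde g$ is also unitary [20]. Examples on qubits are the iSWAP gate dressed with arbitrary one-qubit gates, and the gates of the self-dual kicked Ising chain.

## III. Time-ordered and out-of-time-order probe experiments

The *probe* is one qubit of site $0$. The rest of the chain is the *bath*.

**Definition 1 (Out-of-time-order probe experiment).** An experiment consists of finitely many runs of finite duration. Each run starts at a chosen time with a fresh, maximally mixed bath. At each step it applies the next layer, or the inverse of the previous layer. Between steps, the experimentalist applies arbitrary channels to the probe and to a quantum memory of any size. The memory persists across runs, and runs on separate copies of the chain may be interleaved. The *cost* is the total number of layers applied.

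**Definition 2 (Time-ordered probe experiment).** A time-ordered probe experiment is one that never applies an inverse layer.

The object to be learned is a *defect*: a unitary $h$ on some sites of the bath, applied between layers $0$ and $1$. It is part of the dynamics, so it is inverted when time runs backward. An unknown gate in layer $0$ or $1$ is a special case. With $\tau$ the normalized trace, we compare defects using
$$
\mathrm{dist}(h,h')=\sqrt{2-2|\tau(h'^\dagger h)|}.
$$
This is the normalized Hilbert–Schmidt distance, minimized over a global phase.

## IV. Exponential advantage of time reversal

In the first two theorems, $q\ge q_0$ is fixed, where $q_0$ is an absolute constant that we have not optimized. Implied constants and the degrees of polynomials may depend on $q$.

**Theorem 1 (Easiness with time reversal).** With probability $1-O(1/r)$ over a random medium, the following holds for all $2^{-r}\le\varepsilon\le1$. Each task below is solved with probability at least $0.99$ by an out-of-time-order probe experiment.

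**(a)** The medium is known. The defect acts on sites $1,\dots,r+1$ and lies in one of two known sets. Each set has at most $M$ elements, and the sets are at distance at least $\varepsilon$. Deciding which set contains the defect costs $\mathrm{poly}(r,1/\varepsilon,\log M)$.

**(b)** The medium is known, and the defect is an arbitrary unitary on sites $r,r+1$. Estimating it to distance $\varepsilon$ costs $\mathrm{poly}(r,1/\varepsilon)$.

**(c)** The medium is unknown. Runs are available on a reference sample without a defect, and on a test sample with the same medium and a defect $h$ on sites $r,r+1$. Deciding between $h=\mathbb 1$ and $\mathrm{dist}(h,\mathbb 1)\ge\varepsilon$ costs $\mathrm{poly}(r,1/\varepsilon)$.

**Theorem 2 (Hardness without time reversal).** With probability at least $1-2q^{9-r/4}$ over a random medium, the following holds. For all defects $h,h'$ on sites $r,r+1$, and every time-ordered probe experiment with $n$ runs, the two final memory states have trace distance at most $nq^{-r/2}$. The experiment may depend on the medium.

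Thus tasks (b) and (c) require $\Omega(q^{r/2})$ time-ordered runs, already for a small constant $\varepsilon$.

The protocol behind Theorem 1 is simple. Fix a window of $O(r)$ layers around the defect. In each round, prepare a fresh control register in a uniform superposition of labels, each specifying a time and a Pauli operator. Sweep forward through the window, applying the specified Pauli to the probe at the specified time. Then sweep back, and keep the register. After $k$ rounds, the entries of the memory's density matrix are proportional to $2k$-point OTOCs of the probe. Only the final measurement depends on the task or on the medium.

The memory states for $h$ and $h'$ separate exponentially in $k$, unless some operator $X$ nearly intertwines the two families of Heisenberg probe operators. The usual theory of operator spreading describes typical operators. Here we must exclude every $X$ in a space of exponential dimension, including operators tuned to the medium. We do so by bounding a Schatten $4$-norm. In the resulting spin model, any contribution beyond the overlap $\tau(h'^\dagger h)$ forces extra domain walls on a constant fraction of all light rays.

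For Theorem 2, we split the evolution into excursions of the bath away from the identity operator. An excursion that senses the defect lasts at least $2r$ layers. Its amplitude decays faster than a one-qubit probe can compensate.

The final measurements in Theorem 1 may be computationally expensive. For dual-unitary media this limitation disappears, as does the need for randomness or large $q$.

**Theorem 3 (Reconstruction of dual-unitary media).** Let $q=2$, so that the probe is site $0$, and let all gates be unknown and dual-unitary.

**(a)** The output of every time-ordered probe experiment is independent of the gates.

**(b)** An out-of-time-order probe experiment estimates all gates of $\Delta(0,r)$ to error $\varepsilon$, up to a unitary change of basis on each wire of the bath. It succeeds with probability at least $0.99$, and uses one reversal per run, $O(r)$ memory qubits, and $\mathrm{poly}(r,1/\varepsilon)$ cost and computation time.

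The basis ambiguity is unavoidable, since inserting $u^\dagger u$ on a wire of the bath changes no experiment.

## V. Discussion

These results address both questions of [2] in the setting of a local probe. The exponential advantage survives locality, typicality and unlimited quantum memory. Memory does not substitute for time reversal here, and our protocols use the two together.

The assumptions matter. The chain is infinite, so a long forward run cannot drain its entropy. The reversal is exact, and the circuit is the same in every run. Theorem 1 needs large $q$ because we count domain walls crudely. We have not proved it for Haar-random two-qubit gates, and Theorems 1 and 2 do not cover time-independent Hamiltonians.

Three questions remain open. Can the measurement in Theorem 1 be made efficient? Can an entirely unknown random medium be reconstructed, as in Theorem 3? Does time reversal without quantum memory give a comparable advantage for a single probe?

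---

## Appendix A: Technical preliminaries

### 1. Notation

We write $\mathrm{Ad}_g(X)=gXg^\dagger$. An operator is *trivial on* a subsystem $A$ if it has the form $\mathbb 1_A\otimes Y$. The *twirl* on $A$ is the average of $\mathrm{Ad}_P$ over Pauli strings $P$ on $A$. It is the orthogonal projection onto the operators trivial on $A$.

Unless stated otherwise, norms and inequalities for superoperators refer to the Hilbert–Schmidt inner product. A finite run involves only finitely many sites, so we may truncate the chain beyond its light cone.

### 2. Haar integration and Weingarten functions

For $\sigma,\pi\in S_4$, let $d(\sigma,\pi)$ be the least number of transpositions whose product is $\sigma^{-1}\pi$. Let $|\sigma\rangle$ be the tensor that pairs four copies of a wire with four conjugate copies according to $\sigma$. Then $\langle\pi|\sigma\rangle=q^{4-d(\sigma,\pi)}$.

For a Haar-random two-site gate [21],
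$$
\mathbb E\,[g^{\otimes4}\otimes\bar g^{\otimes4}]=\sum_{\sigma,\pi}\mathrm{Wg}(\sigma^{-1}\pi,q^2)\,|\sigma,\sigma\rangle\langle\pi,\pi| .
$$
The Weingarten matrix is the inverse of the matrix $q^{8-2d(\sigma,\pi)}$. Its entries satisfy $|\mathrm{Wg}(\sigma^{-1}\pi,q^2)|\le Cq^{-8-2d(\sigma,\pi)}$ for an absolute constant $C$.

As in [15], summing over one of the two permutations gives the weight
$$
J(\sigma;\pi_1,\pi_2)=\sum_\pi \mathrm{Wg}(\sigma^{-1}\pi,q^2)\,q^{8-d(\pi,\pi_1)-d(\pi,\pi_2)} .
$$
The inverse relation and the triangle inequality give
$$
J(\sigma;\pi,\pi)=\delta_{\sigma\pi},\qquad |J(\sigma;\pi_1,\pi_2)|\le C_0\,q^{-d(\sigma,\pi_1)-d(\sigma,\pi_2)}, \tag{1}
$$
where $C_0\ge1$ is absolute.

We use two further facts.

- In the Pauli basis, distinct matrix elements of $\mathrm{Ad}_g$ are orthogonal as random variables. Their mean squares define a Markov chain that fixes the identity and sends every other string to a uniformly random non-identity string [14].
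- If a fixed polynomial $p(g,\bar g)$ does not vanish identically on $U(q^2)$, then $\Pr[|p|\le\eta]\le C\eta^c$ for constants $C,c>0$ depending on $p$ and $q$ [19, Theorem 1.6].

### 3. State discrimination

For positive operators, let $F(A,B)=\|\sqrt A\sqrt B\|_1$.

**Lemma 1.** Suppose two sets each contain at most $M$ states, and $F(\rho,\rho')\le f$ whenever $\rho,\rho'$ are in different sets. Then one measurement identifies the set with worst-case error at most $M^2f$.

*Proof.* Let $A$ and $B$ be the sums of the states in the two sets, and let $\Lambda$ project onto the positive part of $A-B$. By [22],
$$
\mathrm{tr}\,A(\mathbb 1-\Lambda)+\mathrm{tr}\,B\Lambda\le\mathrm{tr}\sqrt A\sqrt B\le F(A,B).
$$
The function $\mathrm{tr}\sqrt{\,\cdot\,}$ is subadditive on positive operators. Hence $F$ is subadditive in each argument, and $F(A,B)\le M^2f$. ∎

## Appendix B: Main proofs

### 1. A norm bound for one sweep

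Put $m=200r$ and $N=2m+1$. Our window consists of layers $-2m,\dots,2m$, and it contains $N$ boundary gates. We truncate the chain to $2N$ sites, of total dimension $D=q^{2N}$.

Fix defects $h,h'$ on sites $1,\dots,r+1$. Let $V^h_t$ be the evolution from the start of the window to time $t$, and write $P^h(t)=V_t^{h\dagger}PV_t^h$. The *mixed twirl* on a subsystem $A$ at time $t$ is
$$
X\longmapsto \mathop{\mathbb E}_{P\text{ on }A}\;P^h(t)\,X\,P^{h'}(t). \tag{2}
$$
The isometry $X\mapsto V_t^hXV_t^{h'\dagger}$ turns it into the ordinary twirl, so it is an orthogonal projection.

Let $\hat E_0$ be the mixed twirl on all of site $0$ just before the first boundary gate. Let $\hat E_l$ be the one just after the $l$-th boundary gate.

Fix the probe inputs and outputs of $\Delta(-m,m)$ to basis states $\mathbf a,\mathbf b\in[q]^N$. The triangle, with the defect inserted, becomes a matrix $W^h_{\mathbf{ba}}$ from past legs to future legs. Define
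$$
\mathcal T_{h,h'}(X)=q^{-N}\sum_{\mathbf a,\mathbf b}W^h_{\mathbf{ba}}\,X\,\big(W^{h'}_{\mathbf{ba}}\big)^\dagger .
$$

In the product $\hat E_N\cdots\hat E_0$, the gates with $i<-m$ can be moved before all the twirls. The remaining gates outside the triangle have $j>m$ and can be moved after all the twirls. Both groups act as isometries on operators. Each twirl takes a normalized partial trace over site $0$ and feeds the identity into the next boundary gate. What remains is $\mathcal T_{h,h'}$, tensored with the identity map on the wires that bypass the triangle. Therefore
$$
\|\hat E_N\cdots\hat E_0\|=\|\mathcal T_{h,h'}\| . \tag{3}
$$
In particular, $\|\mathcal T_{\mathbb 1,\mathbb 1}\|\le1$.

**Proposition 1.** Let $q\ge q_0$. With probability at least $1-q^{-2r}$ over the medium, all unitaries $h,h'$ on sites $1,\dots,r+1$ satisfy
$$
\big\|\mathcal T_{h,h'}-\tau(h'^\dagger h)\,\mathcal T_{\mathbb 1,\mathbb 1}\big\|\le q^{-2r}.
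$$

*Proof.*

**Step 1: Reduction to product insertions.** The map $\mathcal T_{h,h'}$ depends linearly on the inserted superoperator $\mathcal S(X)=hXh'^\dagger$. Write it as $\mathcal T[\mathcal S]$.

Expand $h=\sum_Pc_PP$ and $h'=\sum_Pc'_PP$. All coefficients have modulus at most one, and
$$
hXh'^\dagger-\tau(h'^\dagger h)X=\sum_{P,P'}c_P\,\overline{c'_{P'}}\,\big(PXP'-\delta_{PP'}X\big).
$$

Call a one-site superoperator $\mathcal S_x$ *null* if $\mathrm{tr}\,\mathcal S_x(\mathbb 1)=0$. If $P\ne P'$, the map $X\mapsto PXP'$ is a product over sites with a null factor. If $P=P'$, telescoping writes $\mathrm{Ad}_P-\mathrm{id}$ as a sum of $r+1$ products, each with one null factor $\mathrm{Ad}_{P_x}-\mathrm{id}$.

So the norm in the proposition is at most $\sum_{\mathcal S}\|\mathcal T[\mathcal S]\|$, where the sum runs over a list of at most $(r+1)q^{4(r+1)}$ products that does not depend on $h,h'$. Each product has a null factor. Each of its factors multiplies by unitaries on the left and right, except that one factor may be a difference of two such maps.

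We will show that every product in the list satisfies
$$
\mathbb E\,\mathrm{tr}\big(\mathcal T[\mathcal S]^\dagger\mathcal T[\mathcal S]\big)^2\le32\,q^{-N/8}. \tag{4}
$$
It follows that $\mathbb E\|\mathcal T[\mathcal S]\|\le3q^{-N/32}$. Since $N>400r$, the expected sum over the list is at most $q^{-4r}$ for large $q$. Markov's inequality then proves the proposition.

**Step 2: The spin model.** The trace in (4) has four factors. Each contains one copy of the triangle and one conjugate copy. Probe legs are paired within each factor. Future legs join factors $1,2$ and $3,4$, and past legs join factors $2,3$ and $4,1$. The boundary conditions are therefore the permutations
$$
e\ \text{ on probe legs},\qquad \alpha=(23)(14)\ \text{ on past legs},\qquad \beta=(12)(34)\ \text{ on future legs},
$$
where $e$ is the identity.

Averaging gives each gate an input permutation and an output permutation. Call a gate *early* if it lies in a layer $t\le0$, and *late* otherwise. We sum over the input permutation of each early gate and the output permutation of each late gate. One *spin* in $S_4$ remains at each gate.

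An early gate absorbs its two input wires into a weight $J(\sigma;\pi_1,\pi_2)$. Here $\sigma$ is its spin, and $\pi_1,\pi_2$ are the spins or boundary permutations at the other ends of those wires. A late gate absorbs its two output wires in the same way. We say that $\pi_1,\pi_2$ *control* the gate.

No wire is absorbed twice. A triangle with $G$ gates has $2G+2N$ wires, so exactly $2N$ wires are unabsorbed. They include all the wires that carry $\mathcal S$, since these run from an early gate to a late gate.

An unabsorbed wire with end permutations $\sigma,\pi$ contributes a product of $4-d(\sigma,\pi)$ traces of unitaries. Its modulus is at most $q^{4-d(\sigma,\pi)}$. A wire carrying a difference of two maps gains a factor of at most $2^4$.

Define the *energy* $w$ of a configuration as the sum of $d$ over all wires. Call a gate *free* if its two controlling permutations differ. By (1), a gate that is not free must copy their common value, and then has weight $1$. Each free gate absorbs a wire with $d\ge1$, so there are at most $w$ free gates.

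Including the prefactor $q^{-4N}$, a configuration of energy $w$ thus has weight at most
$$
16\,q^{4N}(C_0/q)^w \tag{5}
$$
in modulus.

To count configurations, reveal the early spins in forward time order and then the late spins in reverse order. A choice arises only at a free gate. Hence at most $24^w$ configurations of energy $w$ have nonzero weight.

**Step 3: A lower bound on the energy.** Each right-moving ray runs from $e$ to $\beta$, and each left-moving ray runs from $\alpha$ to $e$. Each of the $2N$ rays therefore carries energy at least $2$. Call a ray *good* if its energy is exactly $2$, and *bad* otherwise. The rays partition the wires, so
$$
w\ge4N+\#\{\text{bad rays}\}.
$$

The spins on a good ray follow a shortest path in $S_4$.

- On a good right-moving ray, they lie in $\{e,(12),(34),\beta\}$. Once they leave $e$, they never return to it.
- On a good left-moving ray, they lie in $\{e,(23),(14),\alpha\}$. The same statement holds when the ray is read backward in time.

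The two sets share only $e$. Thus a gate whose spin is not $e$ lies on at least one bad ray.

Now consider the wire carrying a null factor $\mathcal S_x$. If both its ends had spin $e$, its weight would be $|\mathrm{tr}\,\mathcal S_x(\mathbb 1)|^4=0$. So in a configuration of nonzero weight, one of its ends is a gate $(i_*,j_*)$ with spin different from $e$. The location of the defect gives $i_*\ge-r$ and $j_*\le r+1$.

Suppose this gate is early. By (1), one of its controlling permutations differs from $e$. Repeating this argument gives a chain of gates running backward in time, none with spin $e$. Probe legs carry $e$, so the chain can end only at a past leg. Each step lowers $i$ or $j$ by one. The chain therefore meets every right-moving ray $i\in[-m,i_*]$, at some gate $(i,j)$ with $j\le j_*$.

If all of these rays are bad, there are at least $m-r$ bad rays. Otherwise one of them, say ray $i$, is good. Then every gate $(i,j')$ with $j_*\le j'\le m$ has spin different from $e$. All the corresponding left-moving rays must be bad, and again there are at least $m-r$ of them.

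If $(i_*,j_*)$ is late, the same argument applies with time reflected and the two families of rays exchanged. In either case,
$$
w\ge4N+m-r\ge17N/4 .
$$

**Step 4: Summation.** By (5), the expectation in (4) is at most
$$
16\,q^{4N}\sum_{w\ge17N/4}(24C_0/q)^w\le32\,(24C_0)^{17N/4}\,q^{-N/4}.
$$
This is at most $32q^{-N/8}$ once $q\ge(24C_0)^{34}$. ∎

### 2. Proof of Theorem 1

Proposition 1 concerns twirls of the whole of site $0$. We first pass to the probe qubit.

**Lemma 2.** Let $g$ be a Haar-random gate on sites $0,1$. Let $E^-$ be the twirl on the probe, let $E^+=\mathrm{Ad}_{g^\dagger}E^-\mathrm{Ad}_g$, and let $E^{01}$ be the twirl on both sites. Then
$$
(1-E^-)+(1-E^+)\ge\kappa(g)\,(1-E^{01}),\qquad\text{where }\Pr[\kappa(g)\le\eta]\le C\eta^c .
$$

*Proof.* Restrict the left side to traceless two-site operators. Its eigenvalues lie in $[0,2]$, so the smallest is at least a constant times the determinant. The determinant is a polynomial in $g,\bar g$. By Appendix A.2, it suffices to find one $g$ for which it is nonzero. This means that only scalars commute with both the probe algebra and its conjugate by $g$.

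Write the two sites as $\mathbb C^2\otimes\mathbb C^{q^2/2}$, and take
$$
g=\mathrm{diag}(\mathbb 1,u)\,(H\otimes\mathbb 1)\,\mathrm{diag}(\mathbb 1,v).
$$
Here $H$ is the Hadamard gate, and $u,v$ are the clock and shift matrices. An operator commuting with the probe algebra has the form $\mathbb 1\otimes Y$. Commutation with $g^\dagger(\sigma_z\otimes\mathbb 1)g$ forces $[Y,v]=0$. Given this, commutation with $g^\dagger(\sigma_x\otimes\mathbb 1)g$ forces $[Y,u]=0$. Hence $Y$ is a scalar. ∎

Call a medium *regular* if Proposition 1 holds and all $N$ boundary gates satisfy $\kappa(g)\ge\kappa:=N^{-C_1}$. For a large enough constant $C_1$, a union bound shows that a random medium is regular with probability $1-O(1/r)$.

We now run the protocol of Section IV. A label consists of one of the four probe Paulis and one of the $2N$ times just before or just after a boundary gate. One round applies the corresponding operator $P^h(t)$, controlled on the label. Start with the probe maximally mixed, and let $\rho_h$ be the state of the control registers after $k$ rounds.

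**Proposition 2.** Suppose the medium is regular and $\mathrm{dist}(h,h')\ge\varepsilon\ge2q^{-r}$. Then
$$
F(\rho_h,\rho_{h'})\le q^{2N}\exp\!\Big(-\frac{k\,\kappa\,\varepsilon^4}{64N(N+1)}\Big).
$$

*Proof.* Proposition 1 gives
$$
\|\mathcal T_{h,h'}\|\le1-\varepsilon^2/2+q^{-2r}\le1-\varepsilon^2/4 .
$$
By (3) and telescoping, every $X$ with $\|X\|_2=1$ satisfies
$$
\varepsilon^2/4\le\|X-\hat E_N\cdots\hat E_0X\|_2\le\sum_{l=0}^N\|(1-\hat E_l)X\|_2 .
$$
The Cauchy–Schwarz inequality now gives
$$
\sum_{l=0}^N(1-\hat E_l)\ge\frac{\varepsilon^4}{16(N+1)}. \tag{6}
$$

Let $E_l^-$ and $E_l^+$ be the mixed twirls (2) on the probe just before and just after the $l$-th boundary gate. Let $E_l^{01}$ be the mixed twirl on both sites of that gate. Define
$$
\mathcal M=\frac1{2N}\sum_{l=1}^N(E_l^-+E_l^+).
$$
The gate is the same for both defects, so Lemma 2 applies after the isometry described below (2). Moreover, $1-\hat E_l\le1-E^{01}_l$ for $l\ge1$, and $1-\hat E_0\le1-E^{01}_1$. The left side of (6) is therefore at most $(4N/\kappa)(1-\mathcal M)$. We conclude that
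$$
0\le\mathcal M\le1-\frac{\kappa\,\varepsilon^4}{64N(N+1)} .
$$

Purify the chain by a maximally entangled state $|\Omega\rangle$, and let $|\Psi_h\rangle$ be the total state after $k$ rounds. Tracing out the control registers gives
$$
\mathrm{tr}_{\rm mem}|\Psi_h\rangle\langle\Psi_{h'}|=(\mathcal M^k\otimes\mathrm{id})(|\Omega\rangle\langle\Omega|).
$$
By Uhlmann's theorem, the trace norm of this operator is $F(\rho_h,\rho_{h'})$. The operator has rank at most $D^2$ and Hilbert–Schmidt norm at most $\|\mathcal M\|^k$. Hence $F(\rho_h,\rho_{h'})\le D\|\mathcal M\|^k$. ∎

*Proof of Theorem 1.* We may assume that $r$ is large and that the medium is regular. Each round costs $O(r)$ layers.

**(a)** Combine Proposition 2 with Lemma 1. Error probability $\delta$ is reached after
$$
k=O\big(N^2\kappa^{-1}\varepsilon^{-4}(N+\log(M/\delta))\big) \tag{7}
$$
rounds.

**(b)** Let $f$ range over the real and imaginary parts of the entries of $h\otimes\bar h$. There are constantly many such functions, and $\max_f|f(h)-f(h')|$ is within a constant factor of $\mathrm{dist}(h,h')$.

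Let $\varepsilon'$ be a small constant multiple of $\varepsilon$. For each $f$ and each threshold $\theta\in[-1,1]$ on a grid of spacing $\varepsilon'$, consider the sets $\{f\le\theta\}$ and $\{f\ge\theta+\varepsilon'\}$. They are at distance $\Omega(\varepsilon)$, which exceeds $2q^{-r}$. Choose an operator-norm $\eta$-net inside each set, and run the test of (a) on these nets.

Moving $h$ to a net point changes the memory state by $O(k\eta)$ in trace distance, while $\log M=O(\log(1/\eta))$. By (7), inverse-polynomial choices of $\eta$ and $\delta$ make the total error over all tests at most $0.01$. The tests then locate every $f(h)$ to within $O(\varepsilon')$. We output any unitary consistent with them.

**(c)** Choose $k$ so that Proposition 2 gives $F(\rho_{\mathbb 1},\rho_h)\le1/2$ for every regular medium and every $h$ with $\mathrm{dist}(h,\mathbb 1)\ge\varepsilon$. Run the protocol $n$ times on each sample.

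Without a defect, the resulting state has the form $(\omega\otimes\omega)^{\otimes n}$. With a defect, it has the form $(\rho_{\mathbb 1}\otimes\rho_h)^{\otimes n}$, possibly for a different regular medium. The states $\rho_{\mathbb 1}$ and $\rho_h$ have trace distance at least $1/2$, so any $\omega$ has trace distance at least $1/4$ from one of them. Any two states from the two cases therefore have fidelity at most $(15/16)^{n/2}$.

Each case is parametrized by $O(N^2)$ gates. Choose an $\eta$-net inside each parameter set, so that $\log M=O(N^2\log(1/\eta))$. Passing to the net changes the state by $O(nkN^2\eta)$. Take $n=O(\log M)$ and $\eta$ inverse polynomial. Lemma 1 then gives a single measurement that works for all regular media. ∎

### 3. Proof of Theorem 2

Consider a single run. We may assume that it covers a fixed interval of layers containing the defect, since a late start or an early stop can be simulated by keeping the probe maximally mixed. Call the probe and the memory together the *laboratory*. Let $\mathcal G_t$ consist of a laboratory channel followed by layer $t$, and include the defect in $\mathcal G_0$.

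**Excursions.** We use the Nakajima–Zwanzig decomposition [23]. Let $\mathcal P$ be the twirl on the bath, and let $\mathcal Q=1-\mathcal P$. For $a<b$, define
$$
\mathcal K^h_{b,a}=\mathcal P\,\mathcal G_b\,\mathcal Q\,\mathcal G_{b-1}\cdots\mathcal Q\,\mathcal G_{a+1}\,\mathcal P,
$$
regarded as a map on the laboratory.

Insert $1=\mathcal P+\mathcal Q$ between all steps. Group the terms by the last $\mathcal P$ before $\mathcal G_0$ and the first $\mathcal P$ after it. The channel of the run becomes
$$
\Lambda^h=\sum_{a<0\le b}\Lambda_{>b}\,\mathcal K^h_{b,a}\,\Lambda_{\le a}. \tag{8}
$$
The outer factors describe the later and earlier parts of the run, each with a fresh bath. They are channels and do not depend on $h$.

If $a>-r$, the operator arriving at the defect is trivial on sites $r,r+1$, so $\mathcal K^h_{b,a}$ does not depend on $h$. The adjoint argument gives the same conclusion if $b<r$. It remains to bound the terms with $a\le-r$ and $b\ge r$. Put $\ell=b-a$.

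**Removing the dependence on the experiment.** Expand a laboratory channel in probe Paulis:
$$
\mathcal L(\sigma\otimes Y)=\sum_{\sigma'}\sigma'\otimes\mathcal L_{\sigma'\sigma}(Y),\qquad \mathcal L_{\sigma'\sigma}(Y)=\tfrac12\,\mathrm{tr}_{\rm probe}\big[\sigma'\mathcal L(\sigma\otimes Y)\big].
$$
Each $\mathcal L_{\sigma'\sigma}$ is a contraction in trace norm. An input state has the form $\sum_\sigma\sigma\otimes Y_\sigma$ with $\|Y_\sigma\|_1\le1/2$, and $\|\sigma\otimes Y\|_1=2\|Y\|_1$.

Also expand $\mathrm{Ad}_h$ in the Pauli basis. It is a sum of at most $q^8$ substitutions $P\to P'$, with coefficients of modulus at most one. In each substitution, either both strings are the identity or neither is.

A *pattern* $\xi$ specifies one substitution, together with the probe Pauli entering and leaving each of the $\ell$ layers. There are at most $q^816^\ell$ patterns. A *path* specifies the Pauli string of the bath after each layer. It starts and ends at the identity, differs from the identity in between, and undergoes the substitution at the defect.

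Let $c_\xi$ be the sum over paths of the product of the Pauli matrix elements of the layers. Then every input state $\rho$ satisfies
$$
\|\mathcal K^h_{b,a}(\rho)\|_1\le Z_{b,a}:=\sum_\xi|c_\xi| . \tag{9}
$$
The quantity $Z_{b,a}$ depends only on the medium.

**Bounding one pattern.** Two distinct paths differ on a leg of some Haar-random gate, so their contributions are orthogonal. Hence $\mathbb E|c_\xi|^2$ is at most a probability in the Markov chain of Appendix A.2, with the probe Pauli reset before each layer as $\xi$ prescribes. The relevant event is that the bath leaves the identity in the first layer and first returns in the last.

Let $x_t$ be the bond of layer $t$ that contains the rightmost site on which the bath string is nontrivial. Set $x_t=-1$ when this is site $0$ and that site is idle. The first and last layers must contain boundary gates, and we set $x_{a+1}=0$ and $x_{b+1}=-1$.

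Then $x_t$ is a walk with steps $\pm1$. From $-1$ it always steps up. From any other position it steps down exactly when the right output of the gate is trivial. This has conditional probability $1/(q^2+1)$. The substitution can alter at most one step.

The walk has $(\ell+1)/2$ downward steps, and there are at most $2^\ell$ walks. Therefore
$$
\mathbb E|c_\xi|^2\le2^\ell q^{-(\ell-1)},\qquad\text{and so}\qquad \mathbb E\,Z_{b,a}\le q^9\,(512/q)^{\ell/2}.
$$

**Conclusion.** Let $Z=\sum_{a\le-r,\;b\ge r}Z_{b,a}$. There are at most $\ell\le2^\ell$ terms of length $\ell$. For $q\ge2^{44}$,
$$
\mathbb E\,Z\le q^9\sum_{\ell\ge2r}(2048/q)^{\ell/2}\le2q^{9-3r/4}.
$$
By Markov's inequality, $Z\le q^{-r/2}$ with probability at least $1-2q^{9-r/4}$.

On this event, (8) and (9) show that replacing $h$ by $h'$ in one run changes the output by at most $q^{-r/2}$ in trace distance. This holds for all choices of laboratory channels. We may therefore replace the defect in the $n$ runs one at a time, treating all other copies of the chain as part of the memory. ∎

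### 4. Proof of Theorem 3

For a triangle of dual-unitary gates, let $\tilde W$ be its tensor read from the past and future legs to the probe legs. It is a circuit of sideways gates, so it is unitary.

**(a)** In a forward run, the past legs are maximally mixed and the future legs are traced out. The Choi operator of the multi-time process on the probe is therefore proportional to $\tilde W\tilde W^\dagger=\mathbb 1$. This operator determines the outcome of every adaptive strategy, and it does not depend on the gates. This is the argument of [17].

**(b)** We learn the gates in order of increasing $j-i$. Write $s_v=\tilde g_v^\dagger$ for the map from the left legs $(a,c)$ of gate $v$ to its right legs $(b,d)$. Then $S=\tilde W^\dagger$ is the circuit of the $s_v$, applied from the boundary outward.

**The experiment for gate $(i,j)$.** Run forward through layers $2i,\dots,2j$, and then run back. On both passes, load the probe with half of a fresh Bell pair before each boundary gate, and store the probe afterward. The memory ends up holding two qubits for each probe leg of $\Delta(i,j)$.

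Gates with $j'>j$ cancel against their inverses. The other gates outside the triangle act first on the maximally mixed bath, and last on sites that are discarded. What remains is the triangle and its complex conjugate, with their future legs joined and their past legs traced out. The memory state is
$$
\mathrm{Ad}_{\tilde W\otimes\overline{\tilde W}}\big(\text{maximally mixed on both sets of past legs}\ \otimes\ \text{Bell pairs on the future legs}\big).
$$
This is the Choi state of $\mathrm{Ad}_{S^\dagger}\,\mathcal E\,\mathrm{Ad}_S$, where $\mathcal E$ is the twirl on the past legs.

Let $\hat S'$ be the circuit of estimates $\hat s_v$ for all gates of the triangle other than its tip $(i,j)$. Apply $\hat S'\otimes\overline{\hat S'}$ to the memory. Keep only the four qubits belonging to the tip's legs $a,c$, and estimate their state to accuracy $\eta$ by repeating the experiment.

Let $\mathcal E_b$ be the twirl on leg $b$. From an $\eta$-net of $U(4)$, choose $\hat s_{(i,j)}$ to be the $z$ for which the Choi state of $\mathrm{Ad}_{z^\dagger}\mathcal E_b\mathrm{Ad}_z$ is closest to the estimate.

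**The induction hypothesis.** Call a two-qubit operator *two-body* if it lies in the span of the $P\otimes P'$ with $P,P'\ne\mathbb 1$. We claim that
$$
\hat s_v=(u_b\otimes u_d)\,e^{\mathrm i A_v}\,s_v\,(u_a\otimes u_c)^\dagger,\qquad\|A_v\|\le\nu, \tag{10}
$$
where $A_v$ is Hermitian and two-body, and $\nu$ is fixed below. There is one unitary $u$ for each wire, equal to $\mathbb 1$ on probe legs.

Assume (10) for all gates of $\Delta(i,j)$ other than the tip, and put $\theta=(r+1)^2\nu$. The unitaries on internal wires cancel. Moving the errors to the end of the circuit gives
$$
\hat S'=u\,s_{(i,j)}^\dagger\,\Big(\prod_ve^{\mathrm iK_v}\Big)\,S .
$$
Here $u$ is the product of the unitaries on the open legs, and $K_v$ is $A_v$ conjugated by the later gates of $S$.

**Earlier errors vanish to first order.** Unitarity of the original gate $g$ implies that every traceless one-qubit operator $Y$ satisfies
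$$
\mathrm{tr}_d\big[s(Y_a\otimes\mathbb 1_c)s^\dagger\big]=0,\qquad \mathrm{tr}_b\big[s(\mathbb 1_a\otimes Y_c)s^\dagger\big]=0. \tag{11}
$$

Let $v=(i',j')$. Every Pauli component of $A_v$ is nontrivial on leg $d$. This leg is leg $a$ of gate $(i',j'+1)$, and the evolving operator is trivial on that gate's leg $c$. By (11), every component leaves that gate nontrivial on its leg $d$. Repeating along the ray shows that every component of $K_v$ is nontrivial on the future leg of ray $i'$. In the same way, every component is nontrivial on the past leg of ray $j'$.

Since $v\ne(i,j)$, at least one of these two legs does not belong to the tip. Let $\mathcal R$ be the twirl on all legs other than the tip's legs $b,d$. We have shown that $\mathcal R(K_v)=0$.

Put $K=\sum_vK_v$ and $\mathrm{ad}_K(X)=[K,X]$. Then
$$
\mathcal R\,\mathrm{ad}_K\,\mathcal R=\mathrm{ad}_{\mathcal R(K)}\,\mathcal R=0 .
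$$
Also, $\mathcal R$ commutes with $\mathcal E$. With $B=\prod_ve^{\mathrm iK_v}$, it follows that
$$
\mathcal R\,\mathrm{Ad}_B\,\mathcal E\,\mathrm{Ad}_{B^\dagger}\,\mathcal R=\mathcal R\mathcal E\mathcal R+\mathrm i\,\mathcal R[\mathrm{ad}_K,\mathcal E]\mathcal R+O(\theta^2)=\mathcal R\mathcal E\mathcal R+O(\theta^2).
$$
The implied constant is absolute, because $\sum_v\|K_v\|\le\theta$.

Taking a marginal of a Choi state corresponds exactly to compressing the map by $\mathcal R$. The four retained qubits are thus within $O(\theta^2)$ of the Choi state of $\mathrm{Ad}_{z_0^\dagger}\mathcal E_b\mathrm{Ad}_{z_0}$, where $z_0=s_{(i,j)}(u_a\otimes u_c)^\dagger$.

**Closing the induction.** The stabilizer of $\mathcal E_b$ under conjugation by $U(4)$ is the group of product unitaries. The orbit map therefore induces a smooth embedding of the compact coset space, and such an embedding is bi-Lipschitz. Hence $\hat s_{(i,j)}z_0^\dagger$ is within $O(\eta+\theta^2)$ of a product unitary.

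The two-body operators are complementary to the Lie algebra of the product unitaries. By the inverse function theorem, (10) holds at the tip with
$$
\|A_{(i,j)}\|\le C_2(\eta+\theta^2)
$$
for an absolute constant $C_2$, provided the right side is small.

Set $\nu=2C_2\eta$ and $\eta=c\min\{\varepsilon,(r+1)^{-4}\}$, with $c$ a small absolute constant. Then $\theta^2\le\eta$, and the induction closes.

Reading (10) in the time direction gives every gate to error $\varepsilon$, up to the stated changes of basis. There are $O(r^2)$ gates. Each requires $O(\eta^{-2}\log(r+2))$ runs, $O(r^2)$ memory gates per run, and a search over $\mathrm{poly}(1/\eta)$ net points. ∎
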